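\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Pc{\mathcal{P}}
\def\Ec{\mathcal{E}}
\def\Bc{\mathcal{B}}
\def\Zc{\mathcal{Z}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\jp}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumption*}{Assumption (A)}
\allowdisplaybreaks[4]

\title{Sharp Error Estimates for the Hermite-Galerkin Approximation of a Feedback Particle Filter Gain from Independent Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain function $K$ of the feedback particle filter (FPF) solves a boundary value problem (BVP) that involves an unknown density $p$. In dimension one, Wang, Sun and Luo approximate the flux $pK$ by a kernel density estimator followed by a Hermite-Galerkin method. They bound the sampling error by $O(N^{-s/(2s+1)})$ and the squared truncation error by $O(M^{1-s}\log M)$. We improve both estimates to sharp ones and extend the method to every dimension $d$, for $N$ independent particles at a fixed time. On a Hermite-Sobolev ball of order $s$, the squared truncation error of their recursion has the exact order $M^{1-s}$. A change of the starting values lowers it to the optimal order $M^{-s}$, for every $d$. Suppose that $p$ has $s$ derivatives in a polynomially weighted $L^2$ space, the observation function has $s$ derivatives of polynomial growth, and the kernel has order $s$. Then the $L^2$-error of the flux is of order $N^{-1/2}$ for $d=1$, $(\log N/N)^{1/2}$ for $d=2$, and $N^{-(s+1)/(2s+d)}$ for $d\ge3$. If the gain also obeys a known polynomial bound, then the gain itself is approximated in $L^1(p)$ at the rate $N^{-s/(2s+d)}$. For $d\geq2$ the BVP has many solutions, and these upper bounds concern an explicit one that need not be a gradient. For non-constant observation functions, we prove matching lower bounds that hold for every algorithm and every choice of solution.
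\end{abstract}

\section{Introduction}\label{sec-1}

Consider the nonlinear filtering (NLF) problem
\[
dX_t=\mathsf g(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+dW_t,
\]
with state $X_t\in\R^d$, observation $Z_t$, and independent standard Wiener processes $B_t$ and $W_t$. The feedback particle filter (FPF) of Yang, Mehta and Meyn \cite{YMM} represents the conditional density $p$ of $X_t$ by $N$ controlled particles
\[
dX^i_t=\mathsf g(X^i_t)dt+\sigma(X^i_t)dB^i_t+K(X^i_t,t)dZ_t+u(X^i_t,t)dt.
\]
The control $u$ is computed from the gain function $K$, which at each time solves the boundary value problem (BVP)
\begin{equation}\label{BVP}
\Div(pK)=-(h-\hat h)p,\qquad \hat h=\int_{\R^d}hp\,dx,
\end{equation}
with $pK$ decaying at infinity. We understand \eqref{BVP} in the sense of distributions and the decay as $pK\in L^1$, and we call $f=pK$ the \emph{flux}. Each observation channel gives a separate equation, so we take $h$ to be scalar. The time is fixed. The task is to approximate $K$ from i.i.d.\ particles $X^1,\dots,X^N$ with density $p$.

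The approximations in use include the constant gain and the Galerkin method for the gradient solution \cite{YLMM,TM}, and the diffusion map method, whose bias and variance are analyzed in \cite{TMM}. For polynomial $h$, Wang and Luo \cite{WL} replace $p$ by a Gaussian mixture and solve the resulting multivariate equation by a backward recursion for tensor Hermite polynomials. When $d\ge2$, the solution of \eqref{BVP} is not unique \cite{YMM,AS}.

Our starting point is the scalar method of Wang, Sun and Luo \cite{WSL}. They replace $p$ by a kernel density estimator, which turns $f$ into a function $f_N$. They then compute a Galerkin approximation $f_{N,M}$ of $f_N$ by Hermite functions of degree at most $M$. For $d=1$, $p\in H^s$, $s\geq 2$ and $h\in L^2$, their Theorems III.1 and III.2 give
\begin{equation}\label{old}
\E|f_N(x)-f(x)|\le CN^{-\frac s{2s+1}},\qquad
\E\|f_{N,M}-f_N\|_{L^2}^2\le CM^{1-s}\log M\;\E\|f_N\|_s^2,
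\end{equation}
where $\|\cdot\|_s$ is the Hermite-Sobolev norm \eqref{Hnorm}. Three questions remain:
\begin{enumerate}
\item[1)] What are the best possible orders in $N$ and $M$?
\item[2)] How accurate is the gain? The estimates \eqref{old} concern only the flux, and $\E\|f_N\|_s^2$ is not estimated in \cite{WSL}.
\item[3)] Does the method extend to $d\geq 2$? This is posed as future work in \cite{WSL}.
\end{enumerate}

We address all three. To describe the results, put
\begin{equation}\label{rates}
\Lambda(M)=\begin{cases}1,&d=1,\\ 1+\log M,&d=2,\\ M^{d/2-1},&d\ge3,\end{cases}
\qquad \epsilon_N=N^{-\frac1{2s+d}},\qquad
\rho_N=\frac{\Lambda(\epsilon_N^{-2})}N\asymp\begin{cases}N^{-1},&d=1,\\ N^{-1}\log N,&d=2,\\ N^{-\frac{2s+2}{2s+d}},&d\ge3.\end{cases}
\end{equation}
We first construct, for every $d$, a decaying flux that has one more derivative than $p$ and whose Hermite coefficients satisfy a triangular recursion. For $d=1$ these are the flux and the recursion of \cite{WSL}. Our contributions are then the following.
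\begin{enumerate}
\item[1)] \emph{Truncation} (Theorem \ref{thm-trunc}). On the unit ball of $\|\cdot\|_s$, the recursion has worst-case squared error of exact order $\Lambda(M)M^{1-s}$. Averaging reduces this to $\Lambda(M)M^{-s}$, which for $s>d/2-1$ is the best order obtainable from the same data. Exact starting values give $M^{-s}$, the best order for a trial space of that dimension.
\item[2)] \emph{Sampling} (Theorems \ref{thm-kde} and \ref{thm-total}). Under the hypotheses of \cite{WSL}, a smaller bandwidth improves the first bound in \eqref{old} to $N^{-1/2}$, uniformly in $x$. For every $d$, under the smoothness, moment and kernel conditions of Section \ref{sec-2.2}, the total mean squared error of the flux is $O(\rho_N)$. If the gain also obeys a known polynomial bound, its $L^1(p)$-error is $O(N^{-s/(2s+d)})$.
\item[3)] \emph{Optimality} (Theorem \ref{thm-lower}). If $h$ is not constant, no algorithm improves the last two rates uniformly over our classes of densities. This holds whichever solution of \eqref{BVP} is the target, and in particular for the gradient solution.
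\end{enumerate}

Several ingredients have precedents in statistics. Integrals of a kernel estimator can converge at the rate $N^{-1/2}$; this is the plug-in property of \cite{BR,GN}, and Theorem \ref{thm-kde}(a) is an instance of it. The three regimes of $\rho_N$ are familiar from density estimation in the Wasserstein and $H^{-1}$ distances \cite{NB,Di}. They also arise for eigenfunctions of weighted Laplacians on compact manifolds \cite{CD}. Yi, Balakrishnan and Mena \cite{YBM} find minimax rates for a related problem, the estimation of a gradient velocity field on a cube from snapshots in time. They too use a multiscale hypercube when $d=2$. The new points here are the decaying flux on $\R^d$, the sharp analysis of the recursion, and a lower bound for the gain that does not depend on the choice of solution.

Section \ref{sec-2} collects the function spaces and a bound for the kernel estimator. Section \ref{sec-3} presents the method, the error estimates and the lower bounds. Section \ref{sec-4} gives three examples, and Section \ref{sec-5} concludes.

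\section{Preliminary}\label{sec-2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the pairing of $L^2(\R^d)$. Norms of vector fields are taken componentwise. Further, $\jp x=(1+|x|^2)^{1/2}$, $\F g(\xi)=\int e^{-i\xi\cdot x}g(x)dx$, the $e_j$ are the unit vectors, and $\gamma$ is the standard Gaussian density. The constants $c,C>0$ may depend on $d$ and on the fixed data of a statement, but not on $N$, $M$ or the bandwidth. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Generalized Hermite functions and Sobolev spaces}

Let $\psi_n(x)=(\sqrt\pi\,2^nn!)^{-1/2}e^{-x^2/2}H_n(x)$, where $H_n$ is the Hermite polynomial of degree $n$. The products $\psi_\alpha(x)=\prod_j\psi_{\alpha_j}(x_j)$ form an orthonormal basis of $L^2(\R^d)$. Put $D=\nabla+x$, so that $D_j^*=-\partial_j+x_j$ and $\partial_j=(D_j-D_j^*)/2$. The usual recurrences \cite{STW} read
\begin{equation}\label{ladder}
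D_j\psi_\alpha=\sqrt{2\alpha_j}\,\psi_{\alpha-e_j},\qquad D_j^*\psi_\alpha=\sqrt{2(\alpha_j+1)}\,\psi_{\alpha+e_j}.
\end{equation}
Let $P_M$ be the orthogonal projection onto the span of the $\psi_\alpha$ with $|\alpha|\le M$. For $r\ge0$, the Hermite-Sobolev norm is
\begin{equation}\label{Hnorm}
\|g\|_r^2=\sum_\alpha(|\alpha|+1)^r|(g,\psi_\alpha)|^2.
\end{equation}
It measures both smoothness and decay, and for $r>0$ it is stronger than the norm of the ordinary Sobolev space $H^r$. To separate the two effects, define for integers $r\in\mathbb Z$ and $k\ge0$
\[
\|g\|_{r,k}^2=\sum_{|\beta|\le k}\|x^\beta g\|_{H^r}^2=(2\pi)^{-d}\sum_{|\beta|\le k}\int\jp\xi^{2r}|\partial^\beta\F g|^2d\xi.
\]
These norms increase with $r$ and $k$. With $\nu=\lfloor d/2\rfloor+1$, we have
\begin{gather}
\|Dg\|_{r-1,k}\le C\|g\|_{r,k+1},\qquad \|g\|_r\le C\|g\|_{r,r}\quad(r\ge0),\label{F1}\\
\sum_{|\beta|\le k}|\partial^\beta\F g(\xi)|\le C\jp\xi^{-r}\|g\|_{r,k+\nu},\label{F2}\\
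\int\jp x^k|g|\,dx\le C\|g\|_{0,k+\nu}.\label{F3}
\end{gather}
The first bound in \eqref{F1} is the Leibniz rule. It implies the second, because $\|g\|_r^2\asymp\sum_{|\beta|\le r}\|D^\beta g\|^2$ by \eqref{ladder}. The bound \eqref{F2} is the Sobolev embedding on the unit ball centered at $\xi$, and \eqref{F3} is the Cauchy-Schwarz inequality.

\subsection{An error estimate for kernel density estimators}\label{sec-2.2}

For a kernel $\kappa$ with $\int\kappa=1$ and a bandwidth $\epsilon\in(0,1]$, let
\[
p^{N,\epsilon}(x)=\frac1N\sum_{i=1}^N\kappa_\epsilon(x-X^i),\qquad\kappa_\epsilon=\epsilon^{-d}\kappa(\cdot/\epsilon),\qquad\Delta_N=p^{N,\epsilon}-p.
\]
The kernel has order $l$ if $\int x^\beta\kappa\,dx=0$ for $1\le|\beta|\le l$. It may take negative values.

\begin{assumption*}
The number $s\ge1$ is an integer and $q\ge0$ is an even integer. The function $h\in C^s(\R^d)$ satisfies $|\partial^\beta h(x)|\le C\jp x^q$ for $|\beta|\le s$. The kernel $\kappa$ is a Schwartz function of order $s$.
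\end{assumption*}

Every polynomial $h$ is allowed. Put $k_0=s+q+\nu+2$ and $w=4k_0+\nu+sd$, and let
\[
\Pc(L)=\{p\text{ a probability density on }\R^d:\ \|p\|_{s,w}\le L\}.
\]
We have not tried to minimize the weight $w$. Estimates stated for $p\in\Pc(L)$ are uniform over this class.

\begin{lemma}\label{lem-kde}
Assume (A), and let $p\in\Pc(L)$ and $r\in\{-1,0,\dots,s\}$. Then
\[
\big(\E\|\Delta_N\|_{r,k_0}^4\big)^{1/2}\le C\big(\epsilon^{2(s-r)}+V_r/N\big),
\]
where $V_{-1}=\Lambda(\epsilon^{-2})$ and $V_r=\epsilon^{-2r-d}$ for $r\ge0$.
\end{lemma}

The proof is a bias-variance computation and is given in the appendix.

\section{Hermite-Galerkin approximation and error estimates}\label{sec-3}

As in \cite{WSL}, the right-hand side of \eqref{BVP} and its approximation are
\[
b=-(h-\hat h)p,\qquad b_N=-(h-\hat h^N)p^{N,\epsilon},\qquad\hat h^N=\int hp^{N,\epsilon}dx.
\]
Both have integral zero.

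\subsection{Hermite-Galerkin method in dimension $d$}\label{sec-3.1}

We must first choose a solution of $\Div f=b$. The gradient of the Newtonian potential is unsuitable, since it can fail to be integrable even in the linear Gaussian case \cite{YMM}. We use instead the Ornstein-Uhlenbeck semigroup, in the way it is used to solve Stein's equation \cite{Ba,Go}. For $0\le t\le1$, let
\[
U_t\phi(y)=\int\phi\big(ty+\sqrt{1-t^2}\,z\big)\gamma(z)dz.
\]
Its adjoint $U_t^*$ is a positivity preserving contraction of $L^1$, and
\begin{equation}\label{Ustar}
\F(U_t^*g)(\xi)=e^{-(1-t^2)|\xi|^2/2}\F g(t\xi),\qquad U_t^*(\gamma\phi)=\gamma\,U_t\phi.
\end{equation}
Define
\[
Q=\int_0^1U_t^*dt,\qquad Tb=-QDb,\qquad\Theta_\alpha=-\int_0^1U_t\psi_\alpha\,\frac{dt}t\quad(\alpha\ne0).
\]
By \eqref{ladder}, the vector fields $D\psi_\alpha$, $\alpha\neq0$, are orthogonal and $\|D\psi_\alpha\|^2=2|\alpha|$. Let $\G$ be their closed span in $L^2(\R^d;\R^d)$. Our trial space is $\G_M=P_M\G$, the span of those with $1\le|\alpha|\le M+1$.

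\begin{proposition}\label{prop-T}
Let $b$ be any function with $\|b\|_{1,\nu+1}<\infty$ and $\int b=0$. Then $Tb\in L^1$ and $\Div Tb=b$. For integers $r\ge-1$ and $k\ge0$,
\begin{equation}\label{Tbound}
\|Tb\|_{r+1,k}\le C\|b\|_{r,k+\nu+1}.
\end{equation}
Moreover $Tb\in\G$, and $Tb=\sum_{\alpha\ne0}(b,\Theta_\alpha)D\psi_\alpha$.
\end{proposition}

\begin{proof}
By \eqref{F3}, the functions $b$, $xb$ and $\nabla b$ are integrable, so $Tb\in L^1$. Since $\F(Db)=i(\xi+\nabla)\F b$ and $\F b(0)=0$, \eqref{Ustar} gives
\[
\F(\Div Tb)(\xi)=\int_0^1\frac d{dt}\Big[e^{-(1-t^2)|\xi|^2/2}\F b(t\xi)\Big]dt=\F b(\xi).
\]

By \eqref{F1}, the estimate \eqref{Tbound} follows once we show that
\begin{equation}\label{Qbound}
\|Qg\|_{r+2,k}\le C\|g\|_{r,k+\nu},\qquad r\in\mathbb Z.
\end{equation}
Put $\Gamma=\sum_{|\beta|\le k}|\partial^\beta\F g|$. Each $\xi$-derivative of $e^{-(1-t^2)|\xi|^2/2}$ is bounded by $Ce^{-(1-t)|\xi|^2/4}$. Hence, for $|\beta|\le k$,
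\[
|\partial^\beta\F(Qg)(\xi)|\le C\Big(\int_0^{1/2}+\int_{1/2}^1\Big)e^{-(1-t)|\xi|^2/4}\,\Gamma(t\xi)\,dt=:C\big(\Gamma_1(\xi)+\Gamma_2(\xi)\big).
\]
By \eqref{F2}, $\Gamma_1(\xi)\le Ce^{-|\xi|^2/8}\jp\xi^{|r|}\|g\|_{r,k+\nu}$, which is square integrable against any polynomial weight. For $\Gamma_2$ we use the bound $\int_0^1e^{-(1-t)|\xi|^2/4}dt\le C\jp\xi^{-2}$ twice. The Cauchy-Schwarz inequality and the substitution $\xi'=t\xi$, for which $|\xi'|\le|\xi|\le2|\xi'|$, give
\begin{align*}
\int\jp\xi^{2r+4}\Gamma_2^2\,d\xi
&\le C\int_{1/2}^1\int\jp\xi^{2r+2}e^{-(1-t)|\xi|^2/4}\,\Gamma(t\xi)^2d\xi\,dt\\
&\le C\int\jp{\xi'}^{2r+2}\Gamma(\xi')^2\int_{1/2}^1e^{-(1-t)|\xi'|^2/4}dt\,d\xi'\le C\|g\|_{r,k}^2.
\end{align*}
This proves \eqref{Qbound}. In particular $Tb\in L^2$.

Finally, Gaussian integration by parts gives $U_tD_j^*=tD_j^*U_t$. Together with \eqref{ladder}, this shows that $|U_t\psi_\alpha(y)|\le C_\alpha t\jp y$ for $\alpha\neq0$, so $(b,\Theta_\alpha)$ is well defined. It also shows that
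\[
\big((Tb)_j,\psi_\beta\big)=-\int_0^1(b,D_j^*U_t\psi_\beta)\,dt=\sqrt{2(\beta_j+1)}\,(b,\Theta_{\beta+e_j}).
\]
By \eqref{ladder}, these are the Hermite coefficients of the stated series.
\end{proof}

From now on,
\[
f=Tb,\qquad f_N=Tb_N.
\]
For $d=1$ we have $\G=L^2(\R)$, $f(x)=\int_{-\infty}^xb$ and $f_N(x)=\int_{-\infty}^xb_N$, as in \cite{WSL}.

Let $g=\sum_{\alpha\ne0}a_\alpha D\psi_\alpha\in\G$; the case of interest is $g=f_N$. The \emph{Galerkin data} of $g$ are the numbers $\mathbf b_\alpha=(\Div g,\psi_\alpha)=-(g,\nabla\psi_\alpha)$. By \eqref{ladder},
\begin{equation}\label{rec}
|\alpha|\,a_\alpha=\sum_{j=1}^d\sqrt{(\alpha_j+1)(\alpha_j+2)}\;a_{\alpha+2e_j}-\mathbf b_\alpha.
\end{equation}
Once starting values are prescribed on the levels $|\alpha|=M+2$ and $|\alpha|=M+3$, we can solve \eqref{rec} backward for $|\alpha|=M+1,M,\dots,1$. The computed coefficients define an element of $\G_M$. We compare three schemes.
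\begin{enumerate}
\item[1)] \emph{Zero start.} All starting values are $0$, and the output is denoted by $G_Mg$. For $d=1$ this is the backward recursion of \cite{WSL}.
\item[2)] \emph{Averaged scheme.} The output $\bar G_Mg$ is the mean of $G_lg$ over the integers $l\in[M/2,M]$, in the manner of de la Vall\'ee Poussin. It takes one run of the first scheme, with $\mathbf b_\alpha$ multiplied by the fraction of these $l$ that satisfy $l+1\ge|\alpha|$.
\item[3)] \emph{Exact start.} The starting values are the true $a_\alpha$, so the output is $P_Mg$. For $g=f_N$, Proposition \ref{prop-T} gives them from the particles as $a_\alpha=(b_N,\Theta_\alpha)$.
\end{enumerate}
The test functions $\Theta_\alpha$ depend on neither $h$ nor the particles, and each is an integral of an explicit function over $[0,1]$. Indeed, applying $U_t$ to the generating function $\sum_n\psi_n(x)z^n/\sqrt{n!}=\pi^{-1/4}e^{-(x-\sqrt2z)^2/2+z^2/2}$ gives
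\[
U_t\psi_\alpha(y)=\frac{t^{|\alpha|}}{(2-t^2)^{(|\alpha|+d)/2}}\exp\Big(\frac{(1-t^2)|y|^2}{2(2-t^2)}\Big)\,\psi_\alpha\Big(\frac y{\sqrt{2-t^2}}\Big).
\]
As in the analysis of \cite{WSL}, we assume that integrals are evaluated exactly.

\subsection{Error estimates}\label{sec-3.2}

\subsubsection{The error from the kernel density estimator}

Part (a) below contains the first estimate in \eqref{old}, which is the case $\epsilon=N^{-1/(2s+1)}$. Part (b) shows that under (A) the same bandwidth already gives the rate $N^{-1/2}$, and it covers all dimensions.

\begin{theorem}\label{thm-kde}
(a) Let $d=1$, $h\in L^2(\R)$ and $p\in H^s(\R)$ for an integer $s\ge1$. Let $\kappa$ have order $s-1$, with $\int(1+|x|^s)|\kappa|dx<\infty$. Let $f$ and $f_N$ be the primitives of $b$ and $b_N$ that vanish at $-\infty$. Then
\[
\E\sup_{x\in\R}|f_N(x)-f(x)|\le C\big(N^{-1/2}+\epsilon^s\big).
\]
The right-hand side is $O(N^{-1/2})$ for every $\epsilon\le N^{-1/(2s)}$.

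(b) Let $d\ge1$, assume (A), and let $p\in\Pc(L)$ and $\epsilon=\epsilon_N$. Then
\[
\E\|f_N-f\|^2\le C\rho_N,\qquad\E\|f_N\|_{s+1}^2\le C.
\]
\end{theorem}

\begin{proof}
(a) For $g\in\{1,h\}$, let $I_g(x)=\int_{-\infty}^xgp$ and $I^N_g(x)=\int_{-\infty}^xgp^{N,\epsilon}$. Then $f=I_h(\infty)I_1-I_h$, and likewise for $f_N$. Since $|I_1^N|\le\|\kappa\|_{L^1}$,
\[
\|f_N-f\|_\infty\le(1+\|\kappa\|_{L^1})\|I_h^N-I_h\|_\infty+|\hat h|\,\|I_1^N-I_1\|_\infty.
\]
The functions $p$ and $p^{(s-1)}$ lie in $H^1(\R)$ and are therefore bounded. Taylor's formula and the vanishing moments of $\kappa$ bound the two biases:
\[
\|\E I_h^N-I_h\|_\infty\le\|h\|\,\|\kappa_\epsilon*p-p\|\le C\epsilon^s\|p^{(s)}\|,\qquad
\|\E I_1^N-I_1\|_\infty=\|\kappa_\epsilon*I_1-I_1\|_\infty\le C\epsilon^s\|p^{(s-1)}\|_\infty.
\]
For the fluctuations, write $I_g^N=\int\kappa(y)Y_y\,dy$, where
\[
Y_y(x)=\frac1N\sum_{i=1}^Ng(X^i+\epsilon y)\,\mathbf 1\{X^i+\epsilon y\le x\}.
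\]
By symmetrization \cite[Lemma 2.3.1]{VW}, $\E\|Y_y-\E Y_y\|_\infty$ is at most twice the expected supremum of the same sum with independent random signs inserted. Condition on the particles and list them in increasing order. That supremum is then the maximal modulus of a martingale, so Doob's $L^2$ inequality gives
\[
\E\|Y_y-\E Y_y\|_\infty\le4N^{-1/2}\big(\E\,g(X^1+\epsilon y)^2\big)^{1/2}\le CN^{-1/2}.
\]
Here we used $\E\,h(X^1+\epsilon y)^2\le\|p\|_\infty\|h\|^2$. Integration against $|\kappa(y)|dy$ completes the proof of (a).

(b) We have
\[
b_N-b=-(h-\hat h)\Delta_N+(\hat h^N-\hat h)(p+\Delta_N).
\]
The function $h\jp x^{-q}$ has $s$ bounded derivatives, so it is a bounded multiplier of $H^r$ for $|r|\le s$. Since $\jp x^q$ is a polynomial,
\begin{equation}\label{mult}
\|hg\|_{r,k}\le C\|g\|_{r,k+q},\qquad|r|\le s.
\end{equation}
By \eqref{F3}, $|\hat h|\le C$. By \eqref{F2} and \eqref{mult}, $|\hat h^N-\hat h|=|\F(h\Delta_N)(0)|\le C\|\Delta_N\|_{-1,k_0}$. Hence \eqref{Tbound} and \eqref{mult} give, for $-1\le r\le s$,
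\begin{equation}\label{stab}
\|f_N-f\|_{r+1,s+1}\le C\|b_N-b\|_{r,s+\nu+2}\le C\big(\|\Delta_N\|_{r,k_0}+\|\Delta_N\|_{r,k_0}^2\big).
\end{equation}
Take $r=-1$ and apply Lemma \ref{lem-kde}. The first claim follows, because
\begin{equation}\label{epsrho}
\epsilon_N^{2s+2}\le\rho_N\le C\epsilon_N^{2s+1}.
\end{equation}
For $r=s$, the bound in Lemma \ref{lem-kde} is a constant. So $\E\|f_N-f\|_{s+1}^2\le C$ by \eqref{stab} and \eqref{F1}. Also $\|f\|_{s+1}\le C\|b\|_{s,s+\nu+2}\le C\|p\|_{s,k_0}\le C$, and the second claim follows.
\end{proof}

\subsubsection{The error from the truncation}

For a map $S:\G\to L^2(\R^d;\R^d)$, not necessarily linear, define the worst-case squared error
\[
\Ec_r(S)=\sup\{\|g-Sg\|^2:\ g\in\G,\ \|g\|_r\le1\}.
\]
For each of our three schemes, linearity gives $\E\|Sf_N-f_N\|^2\le\Ec_r(S)\,\E\|f_N\|_r^2$. In this notation, the argument of \cite{WSL} shows that $\Ec_r(G_M)\le CM^{1-r}\log M$ when $d=1$.

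\begin{theorem}\label{thm-trunc}
Let $d\ge1$, $r\ge0$ and $M\ge1$.

(a) The zero start satisfies $\Ec_r(G_M)\asymp\Lambda(M)M^{1-r}$.

(b) The averaged scheme satisfies $\Ec_r(\bar G_M)\le C\Lambda(M)M^{-r}$. If $r>d/2-1$, every map $S$ that depends only on the data $\mathbf b_\alpha$, $|\alpha|\le M+1$, satisfies $\Ec_r(S)\ge c\Lambda(M)M^{-r}$.

(c) The exact start satisfies $\Ec_r(P_M)=(M+2)^{-r}$. Every map $S$ with values in a fixed linear space of dimension $\dim\G_M$ satisfies $\Ec_r(S)\ge(M+2)^{-r}$.
\end{theorem}

\begin{proof}
Let $E_n$ be the span of the $\psi_\alpha$ with $|\alpha|=n$. We describe $g=\sum a_\alpha D\psi_\alpha$ by its \emph{levels}
\[
v_n=\sqrt{2n}\sum_{|\alpha|=n}a_\alpha\psi_\alpha\in E_n,\quad n\ge1,\qquad\text{so that}\qquad\|g\|_r^2=\sum_{n\ge1}n^r\|v_n\|^2.
\]
The projection $P_M$ keeps the levels $n\le M+1$. Let $A=\frac12\sum_jD_j^2$, which maps $E_{n+2}$ into $E_n$. By \eqref{rec}, the data with $|\alpha|=n\geq1$ vanish if and only if
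\begin{equation}\label{hom}
v_n=\frac{Av_{n+2}}{\sqrt{n(n+2)}}.
\end{equation}
We shall also use the elementary estimate
\begin{equation}\label{sum}
\sum_{1\le n\le M+3}n^{-d/2}\asymp M^{1-d/2}\Lambda(M),
\end{equation}
which remains true when the sum is restricted to odd $n$.

\emph{Upper bounds.} For $v=\sum c_\beta\psi_\beta\in E_{n+2}$, the Cauchy-Schwarz inequality gives
\[
\|Av\|^2=\sum_{|\alpha|=n}\Big|\sum_j\sqrt{(\alpha_j+1)(\alpha_j+2)}\,c_{\alpha+2e_j}\Big|^2
\le(n+d)\sum_{|\alpha|=n}\sum_j(\alpha_j+2)c_{\alpha+2e_j}^2\le(n+d)(n+2)\|v\|^2.
\]
So one step of \eqref{hom} multiplies the squared norm by at most $1+d/n$. Let $\tilde v_n$ be the levels of $g-G_Mg$. They equal $v_n$ for $n\ge M+2$, and they satisfy \eqref{hom} for $1\le n\le M+1$. For such $n$, let $n'\in\{M+2,M+3\}$ have the parity of $n$. Then
\[
\|\tilde v_n\|^2\le\|v_{n'}\|^2\prod_{i=n,n+2,\dots,n'-2}\Big(1+\frac di\Big)\le C\Big(\frac Mn\Big)^{d/2}\|v_{n'}\|^2.
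\]
Summing over $n$ and using \eqref{sum}, we obtain
\begin{equation}\label{key}
\|g-G_Mg\|^2\le CM\Lambda(M)\big(\|v_{M+2}\|^2+\|v_{M+3}\|^2\big)+\sum_{n\ge M+2}\|v_n\|^2.
\end{equation}
This gives the upper bound in (a). Only two levels carry the large factor in \eqref{key}, so averaging gains a factor $M$. By convexity,
\[
\|g-\bar G_Mg\|^2\le\frac2M\sum_{M/2\le l\le M}\|g-G_lg\|^2\le C\Lambda(M)\sum_{n\ge M/2}\|v_n\|^2\le C\Lambda(M)M^{-r}\|g\|_r^2.
\]
This is the upper bound in (b). The one in (c) follows from $\|g-P_Mg\|^2=\sum_{n\ge M+2}\|v_n\|^2$.

\emph{Lower bounds.} We construct a field whose Galerkin data vanish. By \eqref{ladder}, $AA^*-A^*A=4n+2d$ on $E_n$. For odd $n$, put $\mu_n=(n+1)(n+1+d)$ and define
\[
z_1=\psi_{e_1},\qquad z_{n+2}=\frac{\sqrt{n(n+2)}}{\mu_n}\,A^*z_n.
\]
We have $Az_1=0$, $\mu_1=4+2d$ and $\mu_n-\mu_{n-2}=4n+2d$. Induction therefore gives $AA^*z_n=\mu_nz_n$. Hence the $z_n$ satisfy \eqref{hom}, and
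\[
\frac{\|z_{n+2}\|^2}{\|z_n\|^2}=\frac{n(n+2)}{\mu_n}=1-\frac dn+O(n^{-2}),\qquad\text{so}\qquad\|z_n\|^2\asymp n^{-d/2}.
\]
Let $l$ be the odd element of $\{M+2,M+3\}$. Let $z\in\G$ have the levels $z_n$ for odd $n\le l$, and all other levels zero. All its data with $|\alpha|\le M+1$ vanish: by \eqref{hom} for odd $|\alpha|$, and by \eqref{rec} for even $|\alpha|$, including $\alpha=0$. By \eqref{sum}, $\|z\|^2\asymp M^{1-d/2}\Lambda(M)$.

For (a), let $g$ have the single nonzero level $z_l$. Then $G_Mz=0$, and $G_M(z-g)=z-g$ because $z-g\in\G_M$. Thus $g-G_Mg=z$. Since $\|g\|_r^2\asymp M^{r-d/2}$, we get $\Ec_r(G_M)\ge c\Lambda(M)M^{1-r}$.

For (b), the map $S$ takes the same value at the two fields $\pm z/\|z\|_r$, so $\Ec_r(S)\ge\|z\|^2/\|z\|_r^2$. If $r>d/2-1$, then $\|z\|_r^2\asymp M^{r+1-d/2}$, and the claim follows.

For (c), we use the standard argument for Kolmogorov widths. Since $\dim\G_{M+1}>\dim\G_M$, some $g\in\G_{M+1}$ with $\|g\|_r=1$ is orthogonal to all values of $S$. Then $\|g-Sg\|^2\ge\|g\|^2\ge(M+2)^{-r}$.
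\end{proof}

\subsubsection{The total error of the flux and of the gain}

To pass from the flux to the gain, we need a bound on the gain. Put $\bar K(x)=L\jp x^{q+1}$ and
\[
\Pc^*(L)=\{p\in\Pc(L):\ |f|\le\bar Kp\ \text{ a.e.}\}.
\]
For $p\in\Pc^*(L)$, the field $K=f/p$ solves \eqref{BVP}; here and below $0/0=0$. Example \ref{ex-mix} gives densities in this class. Given an approximate flux $f_{N,M}$, we define
\begin{equation}\label{gain}
K_{N,M}=\frac{f_{N,M}}{\max\{p^{N,\epsilon},\,|f_{N,M}|/\bar K\}}.
\end{equation}
This agrees with the quotient $f_{N,M}/p^{N,\epsilon}$ of \cite{WSL} wherever $|f_{N,M}|\le\bar Kp^{N,\epsilon}$. Example \ref{ex-quot} shows that the plain quotient can have infinite error.

\begin{theorem}\label{thm-total}
Assume (A), and let $p\in\Pc(L)$ and $\epsilon=\epsilon_N$. Let $f_{N,M}=Sf_N$, where $S$ is $G_M$, $\bar G_M$ or $P_M$. Then
\begin{equation}\label{total}
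\E\|f_{N,M}-f\|^2\le C\big(\rho_N+\Ec_{s+1}(S)\big).
\end{equation}
If $\Ec_{s+1}(S)\le\rho_N$ and $p\in\Pc^*(L)$, then
\begin{equation}\label{totalK}
\E\int|K_{N,M}-K|\,p\,dx\le CN^{-\frac s{2s+d}}.
\end{equation}
For the exact start, the condition $\Ec_{s+1}(S)\le\rho_N$ holds whenever $M\ge N^{2/(2s+d)}$.
\end{theorem}

\begin{proof}
The estimate \eqref{total} follows from Theorem \ref{thm-kde}(b) and $\|Sf_N-f_N\|^2\le\Ec_{s+1}(S)\|f_N\|_{s+1}^2$. The last assertion follows from Theorem \ref{thm-trunc}(c) and \eqref{epsrho}.

Let $\tilde p$ be the denominator in \eqref{gain}. Then $\tilde pK_{N,M}=f_{N,M}$ and $|K_{N,M}|\le\bar K$. Since $p=\max\{p,|f|/\bar K\}$, we have $|\tilde p-p|\le|\Delta_N|+|f_{N,M}-f|/\bar K$. The identity $p(K_{N,M}-K)=(p-\tilde p)K_{N,M}+f_{N,M}-f$ now gives
\[
p\,|K_{N,M}-K|\le\bar K|\Delta_N|+2|f_{N,M}-f|.
\]
We use this bound in the ball of radius $R=\epsilon^{-1/d}$, and the bound $|K_{N,M}-K|\le2\bar K$ outside it. By \eqref{F3} and the Cauchy-Schwarz inequality,
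\[
\int|K_{N,M}-K|\,p\,dx\le C\|\Delta_N\|_{0,k_0}+CR^{d/2}\|f_{N,M}-f\|+CR^{-sd}\int\jp x^{q+1+sd}p\,dx.
\]
The first term has expectation $O(\epsilon^s)$ by Lemma \ref{lem-kde}. The second has expectation $O(\epsilon^{-1/2}\rho_N^{1/2})=O(\epsilon^s)$ by \eqref{total} and \eqref{epsrho}. The third is $O(\epsilon^s)$ by \eqref{F3} and the choice of $w$.
\end{proof}

\subsubsection{Optimality of the rates}

When $d\ge2$, one might hope that some other solution of \eqref{BVP} depends more mildly on $p$ and can be estimated faster. The next theorem rules this out. An estimator is any measurable function of the particles; it may use $h$, $s$ and $L$.

\begin{theorem}\label{thm-lower}
Let $h$ satisfy (A) and be non-constant. There are $c,L_0,N_0>0$ such that the following hold for $L\ge L_0$ and $N\ge N_0$.

(a) For each $p\in\Pc^*(L)$, choose any $f_p\in L^2$ with $\Div f_p=-(h-\hat h)p$. Then every estimator $\tilde f$ satisfies
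\[
\sup_{p\in\Pc^*(L)}\E\|\tilde f-f_p\|^2\ge c\rho_N.
\]

(b) For each $p\in\Pc^*(L)$, choose any solution $K_p\in L^1(p)$ of \eqref{BVP}. Then every estimator $\tilde K$ satisfies
\[
\sup_{p\in\Pc^*(L)}\E\int|\tilde K-K_p|\,p\,dx\ge cN^{-\frac s{2s+d}}.
\]
\end{theorem}

\begin{proof}
We use Assouad's hypercube method \cite[Section 2.7]{Ts}. Throughout, $N$ is large and $\epsilon=\epsilon_N$.

\emph{Step 1: the densities.} Since $h$ is continuous and non-constant, there is an open ball $\Bc$ on which $h-\int h\gamma\ge2c_0>0$. Fix $\eta\in C_c^\infty(\R^d)$ with $\eta\ge0$ and $\sum_{k\in\mathbb Z^d}\eta(\cdot-k)=1$. Define $J$ by $2^J\le\epsilon^{-1}<2^{J+1}$. For $\lambda=(j,k)$ with $0\le j\le J$ and $k\in\mathbb Z^d$, put
\[
\eta_\lambda(x)=\eta(2^jx-k),\qquad\delta_j=N^{-1/2}2^{jd/2},\qquad\text{so that}\quad\delta_J\asymp\epsilon^s.
\]
Let $\mathcal I$ be a set of such indices with $\supp\eta_\lambda\subset\Bc$, to be chosen later. The constants in this step do not depend on $\mathcal I$. For $\theta\in\{\pm1\}^{\mathcal I}$, define
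\[
\omega_\theta=\sum_{\lambda\in\mathcal I}\theta_\lambda\delta_j\eta_\lambda,\qquad\varrho_\theta=\gamma(1+\omega_\theta),\qquad\Zc_\theta=\int\varrho_\theta,\qquad p_\theta=\frac{\varrho_\theta}{\Zc_\theta},\qquad\hat h_\theta=\int hp_\theta.
\]
For fixed $j$, the supports of the $\eta_\lambda$ have bounded overlap. Therefore
\[
\|\omega_\theta\|_{C^i}\le C\sum_{j\le J}\delta_j2^{ij}\le C\epsilon^{s-i},\qquad 0\le i\le s.
\]
It follows that $\Zc_\theta\asymp1$, $p_\theta\asymp\gamma$, $\|p_\theta\|_{s,w}\le C$, and $h-\hat h_\theta\ge c_0$ on $\Bc$. Since $D(\gamma\phi)=\gamma\nabla\phi$, the function $b_\theta=-(h-\hat h_\theta)p_\theta$ satisfies $|Db_\theta|\le C\jp x^q\gamma$. The second identity in \eqref{Ustar} then gives $|Tb_\theta|\le C\jp x^q\gamma$. So all $p_\theta$ belong to $\Pc^*(L)$ if $L_0$ is large enough.

Let $\theta^\lambda$ be $\theta$ with the sign at $\lambda=(j,k)$ reversed. Then
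\begin{equation}\label{flip}
\varrho_\theta-\varrho_{\theta^\lambda}=2\theta_\lambda\delta_j\gamma\eta_\lambda,\qquad|\Zc_\theta-\Zc_{\theta^\lambda}|+|\hat h_\theta-\hat h_{\theta^\lambda}|\le C\delta_j2^{-jd}.
\end{equation}
Hence $\chi^2(p_\theta,p_{\theta^\lambda})\le C\delta_j^22^{-jd}=C/N$. Any two probability measures satisfy $\mathrm{KL}\le\chi^2$ and $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ \cite[Section 2.4]{Ts}. Since $\mathrm{KL}$ is additive over products, the laws $\mathbb P_\theta$ of the $N$ particles satisfy $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta^\lambda})\ge c$.

Now let $g_\theta$ be any targets, let $|\cdot|_\lambda$ be seminorms, and let $m\in\{1,2\}$. By the triangle inequality, every estimator $\tilde g$ satisfies
\[
\E_\theta|\tilde g-g_\theta|_\lambda^m+\E_{\theta^\lambda}|\tilde g-g_{\theta^\lambda}|_\lambda^m\ge c\,|g_\theta-g_{\theta^\lambda}|_\lambda^m.
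\]
Summing over $\lambda$ and averaging over $\theta$ gives
\begin{equation}\label{assouad}
\max_\theta\E_\theta\sum_{\lambda\in\mathcal I}|\tilde g-g_\theta|_\lambda^m\ge c\min_\theta\sum_{\lambda\in\mathcal I}|g_\theta-g_{\theta^\lambda}|_\lambda^m.
\end{equation}

\emph{Step 2: proof of (a).} Let $\mathcal I$ consist of all $\lambda=(j,k)$ with $j_0\le j\le J$ and $\supp\eta_\lambda\subset\Bc$, where $j_0$ is a large constant. Each such $j$ contributes at least $c2^{jd}$ indices. Put $|g|_\lambda=2^{j(d/2-1)}|(g,\nabla\eta_\lambda)|$. We claim that
\begin{equation}\label{bessel}
\sum_{\lambda\in\mathcal I}|g|_\lambda^2\le C\|g\|^2.
\end{equation}
Given numbers $y_{jk}$, let $\Phi_j=2^{j(d/2-1)}\sum_ky_{jk}\eta_{(j,k)}$ and $|y_j|^2=\sum_ky_{jk}^2$. Bounded overlap gives $\|\Phi_j\|\le C2^{-j}|y_j|$ and $\|\Div\nabla\Phi_i\|\le C2^i|y_i|$. Integrating by parts, we get $|(\nabla\Phi_i,\nabla\Phi_j)|\le C2^{-|i-j|}|y_i||y_j|$. Thus $\|\sum_j\nabla\Phi_j\|^2\le C\sum_j|y_j|^2$, and \eqref{bessel} follows by duality.

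Write $f_\theta=f_{p_\theta}$. Whichever solution was chosen, $(f_\theta,\nabla\eta_\lambda)=\int(h-\hat h_\theta)p_\theta\eta_\lambda$. By \eqref{flip},
\[
(f_\theta-f_{\theta^\lambda},\nabla\eta_\lambda)=\frac{2\theta_\lambda\delta_j}{\Zc_\theta}\int(h-\hat h_\theta)\gamma\eta_\lambda^2\,dx+O(\delta_j2^{-2jd}).
\]
The integral is at least $c2^{-jd}$, so the first term dominates if $j_0$ is large enough. Hence $|f_\theta-f_{\theta^\lambda}|_\lambda\ge cN^{-1/2}2^{-j}$. By \eqref{bessel} and \eqref{assouad} with $m=2$,
\[
\max_\theta\E_\theta\|\tilde f-f_\theta\|^2\ge\frac cN\sum_{j=j_0}^J2^{j(d-2)}\ge c\rho_N.
\]

\emph{Step 3: proof of (b).} The idea is that every solution must carry a definite amount of flux through $\Bc$. Changing the density in a small cell then forces a change of the gain in proportion to the flux through that cell.

Fix $\varphi\in C_c^\infty(\Bc)$ with $\varphi\ge0$ and $\varphi\not\equiv0$. Let $\mathcal I$ consist of those $\lambda=(J,k)$ for which $\supp\eta_\lambda$ meets $\supp\varphi$. These supports lie in $\Bc$, there are at most $C2^{Jd}$ of them, and $\sum_{\lambda\in\mathcal I}\eta_\lambda=1$ on $\supp\varphi$. With $K_\theta=K_{p_\theta}$, the BVP says that
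\begin{equation}\label{weak}
\int\varrho_\theta K_\theta\cdot\nabla\phi\,dx=\ell_\theta(\phi):=\int(h-\hat h_\theta)\varrho_\theta\phi\,dx,\qquad\phi\in C_c^\infty(\R^d).
\end{equation}
Fix $\theta$ and put $\tau_\lambda=\int\gamma\eta_\lambda K_\theta\cdot\nabla\varphi\,dx$. On $\supp\varphi$ we have $\varrho_\theta=\sum_\lambda(1+\theta_\lambda\delta_J)\gamma\eta_\lambda$. So \eqref{weak} with $\phi=\varphi$ gives $\sum_\lambda(1+\theta_\lambda\delta_J)\tau_\lambda=\ell_\theta(\varphi)\ge c$, and therefore
\begin{equation}\label{through}
\sum_{\lambda\in\mathcal I}|\tau_\lambda|\ge c.
\end{equation}

Next fix $\zeta\in C_c^\infty(\R^d)$ equal to $1$ near $\supp\eta$, and let
\[
\varphi_\lambda(x)=\zeta(2^Jx-k)\big(\varphi(x)-\varphi(2^{-J}k)\big).
\]
This function is supported in a ball $\Bc_\lambda$ with center $2^{-J}k$ and radius $C2^{-J}$. It satisfies $|\varphi_\lambda|\le C2^{-J}$ and $|\nabla\varphi_\lambda|\le C$, and $\nabla\varphi_\lambda=\nabla\varphi$ on $\supp\eta_\lambda$. Apply \eqref{weak} with $\phi=\varphi_\lambda$ to both $\theta$ and $\theta^\lambda$. By \eqref{flip},
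\begin{align*}
\int\varrho_{\theta^\lambda}(K_{\theta^\lambda}-K_\theta)\cdot\nabla\varphi_\lambda\,dx
&=\int(\varrho_\theta-\varrho_{\theta^\lambda})K_\theta\cdot\nabla\varphi_\lambda\,dx+\ell_{\theta^\lambda}(\varphi_\lambda)-\ell_\theta(\varphi_\lambda)\\
&=2\theta_\lambda\delta_J\tau_\lambda+O\big(\delta_J2^{-J(d+1)}\big).
\end{align*}
The remainder does not involve the chosen gains. Put $|g|_\lambda=\int_{\Bc_\lambda}|g|\,dx$. The left-hand side is at most $C|K_\theta-K_{\theta^\lambda}|_\lambda$ in modulus. Summing over $\lambda$ and using \eqref{through}, we obtain
\[
\sum_{\lambda\in\mathcal I}|K_\theta-K_{\theta^\lambda}|_\lambda\ge\delta_J\big(c-C2^{-J}\big)\ge c\,\epsilon^s\qquad\text{for every }\theta.
\]
The balls $\Bc_\lambda$ have bounded overlap and lie in a fixed compact set, so $\sum_\lambda|g|_\lambda\le C\int|g|\,p_\theta\,dx$. Now (b) follows from \eqref{assouad} with $m=1$.
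\end{proof}

\subsection{The gain step of the FPF algorithm}

With the exact start, the gain computation in Algorithm 1 of \cite{WSL} becomes the following.
\begin{enumerate}
\item[1)] Off-line, set $\epsilon=\epsilon_N$ and $M=\lceil\epsilon_N^{-2}\rceil$, and compute $\Theta_\alpha$ for $|\alpha|=M+2,M+3$.
\item[2)] From the particles, form $p^{N,\epsilon}$, $\hat h^N$ and $b_N$.
\item[3)] Compute $\mathbf b_\alpha=(b_N,\psi_\alpha)$ for $1\le|\alpha|\le M+1$, and $a_\alpha=(b_N,\Theta_\alpha)$ for $|\alpha|=M+2,M+3$.
\item[4)] Solve \eqref{rec} for $|\alpha|=M+1,\dots,1$. This takes $O(d)$ operations per coefficient.
\item[5)] Set $f_{N,M}=\sum_{1\le|\alpha|\le M+1}a_\alpha D\psi_\alpha$ and return the gain \eqref{gain}.
\end{enumerate}
For $d=1$, the exact start costs only two more integrals than the zero start.

\section{Examples}\label{sec-4}

The examples are analytical; we report no simulations. The first shows that the loss of the zero start is not confined to artificial worst cases.

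\begin{example}[Linear Gaussian case]
Let $d=1$, $h(x)=x$, and let $p$ be the $\mathcal N(0,\sigma^2)$ density with $\sigma^2\ne1$. Then $f=\sigma^2p$, so $Df=\varsigma D^*f$ with $\varsigma=(\sigma^2-1)/(\sigma^2+1)$. By \eqref{ladder}, $\sqrt{n+1}\,(f,\psi_{n+1})=\varsigma\sqrt n\,(f,\psi_{n-1})$. In the notation of the proof of Theorem \ref{thm-trunc}, the even levels of $f$ vanish, while the odd ones are nonzero and satisfy $\|v_{n+2}\|\le|\varsigma|\,\|v_n\|$. Hence $\|f-P_Mf\|^2\asymp\|v_l\|^2$. Since each $E_n$ is one-dimensional, the levels $n\le l$ of $f-G_Mf$ are those of $\pm(\|v_l\|/\|z_l\|)z$. Therefore
\[
\|f-G_Mf\|^2\asymp M\,\|f-P_Mf\|^2.
\]
\end{example}

\begin{example}[Gaussian mixtures]\label{ex-mix}
Let $h$ satisfy (A), and let $p$ be a finite mixture of Gaussian densities on $\R^d$ whose covariances satisfy $\Sigma\succ I$. Any finite mixture of nondegenerate Gaussians has this form after a dilation of the state. We show that $p\in\Pc^*(L)$ for large $L$.

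Clearly $\|p\|_{s,w}<\infty$ and $|Db|\le C\jp x^{q+1}p$. Let $\pi$ be a component $\mathcal N(\mu,\Sigma)$, and let $Y\sim\pi$ and $Y'\sim\gamma$ be independent. The density $\pi_t$ of $Y_t=tY+\sqrt{1-t^2}\,Y'$ is $\mathcal N(t\mu,\Sigma_t)$, where $\Sigma_t=t^2\Sigma+(1-t^2)I$. Given $Y_t=x$, the vector $Y$ is Gaussian with mean $O(\jp x)$ and covariance at most $\Sigma$. Thus
\[
U_t^*\big(\jp\cdot^{q+1}\pi\big)(x)=\pi_t(x)\,\E\big[\jp Y^{q+1}\mid Y_t=x\big]\le C\jp x^{q+1}\pi_t(x).
\]
Since $\Sigma_t^{-1}-\Sigma^{-1}\succeq c(1-t)I$, we have $\log(\pi_t/\pi)\le C+(1-t)(C|x|-c|x|^2)\le C$. Summing over the components and integrating in $t$ gives $|f|\le C\jp x^{q+1}p$.
\end{example}

\begin{example}[The plain quotient]\label{ex-quot}
Let $d=1$, $p=\kappa=\gamma$ and $\epsilon^2<1/2$. The product $pf_{N,M}$ is a polynomial times $e^{-x^2}$, whereas $p^{N,\epsilon}(x)=\exp(-x^2/(2\epsilon^2)+O(\jp x))$ for every fixed sample. Since $pK$ is integrable,
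\[
\int\Big|\frac{f_{N,M}}{p^{N,\epsilon}}-K\Big|\,p\,dx=\infty\qquad\text{whenever }f_{N,M}\not\equiv0.
\]
So \eqref{totalK} requires a safeguard such as the one in \eqref{gain}.
\end{example}

\section{Conclusions and future works}\label{sec-5}

We have extended the Hermite-Galerkin method of \cite{WSL} to every dimension and determined the exact order of its worst-case truncation error. With exact starting values, the method has the optimal order in $M$. Under (A) and for non-constant $h$, it attains the minimax rate $\rho_N$ for the squared error of the flux over $\Pc(L)$. It also attains the minimax rate $N^{-s/(2s+d)}$ for the gain over $\Pc^*(L)$, in both cases for large $L$. In dimension one, the rate $N^{-s/(2s+1)}$ in \eqref{old} is thus the right one for the gain, while the flux converges at the rate $N^{-1/2}$.

Like the estimates of \cite{WSL}, ours concern one gain computation from independent particles. They do not address the dependence between particles or the propagation of errors in the running filter. We have not tracked the dependence of the constants on $d$. For $d\ge2$, our lower bounds apply to the gradient gain, but our upper bounds concern the solution $Tb/p$. A Hermite method with the same rate for the gradient gain, and a data-driven choice of $\epsilon$ and $M$, are natural next steps.

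\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-kde}]
Write
\[
\Delta_N=(\kappa_\epsilon*p-p)+\frac1N\sum_{i=1}^NY_i,\qquad Y_i=\kappa_\epsilon(\cdot-X^i)-\kappa_\epsilon*p.
\]

\textbf{Bias term.} Let $j=s-r$, so that $0\le j\le s+1$. The function $\F\kappa-1$ is bounded together with each of its derivatives, and its Taylor polynomial of degree $s$ at the origin vanishes. Hence $|\partial^\beta(\F\kappa-1)(\xi)|\le C|\xi|^{\max\{j-|\beta|,0\}}$. Since $\epsilon\le1$,
\[
\big|\partial_\xi^\beta[\F\kappa(\epsilon\xi)-1]\big|\le C\epsilon^j\jp\xi^j,\qquad|\beta|\le k_0.
\]
The Leibniz rule, applied to $(\F\kappa(\epsilon\xi)-1)\F p(\xi)$, gives $\|\kappa_\epsilon*p-p\|_{r,k_0}\le C\epsilon^{s-r}\|p\|_{s,k_0}$.

\textbf{Variance term.} The Fourier transform of $\kappa_\epsilon(\cdot-y)$ is $e^{-i\xi\cdot y}\F\kappa(\epsilon\xi)$, and $\F\kappa$ is a Schwartz function. Therefore
\[
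\|\kappa_\epsilon(\cdot-y)\|_{r,k_0}^2\le C\jp y^{2k_0}\int\jp\xi^{2r}\jp{\epsilon\xi}^{-2s-d-1}d\xi\le C\jp y^{2k_0}V_r,
\]
where the last bound follows by splitting the integral at $|\xi|=1/\epsilon$. By \eqref{F3}, $\E\jp{X^1}^{4k_0}\le C$, so $\E\|Y_1\|_{r,k_0}^4\le CV_r^2$. The $Y_i$ are i.i.d.\ centered elements of a Hilbert space. In the expansion of $\E\|\sum_iY_i\|_{r,k_0}^4$, each term in which some index occurs exactly once vanishes. At most $3N^2$ terms remain, and each is at most $\E\|Y_1\|_{r,k_0}^4$. Thus
\[
\E\Big\|\frac1N\sum_{i=1}^NY_i\Big\|_{r,k_0}^4\le\frac{CV_r^2}{N^2}.
\]
Combining the two terms proves the lemma.
\end{proof}

\end{document}
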